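# On Learning Dependencies under Arbitrary Word Order, Given Proforms and Random Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to learn, from positive strings, stochastic versions of $k$-valued *Categorial Dependency Grammars* with optional, iterative and repetitive types. A finite dependency tree is drawn by a branching process and its words are then ordered arbitrarily, so discontinuity is unlimited. We assume that every category has a *proform* (an unambiguous word without dependents) and that every non-root category can be *coordinated* somewhere, at randomly perturbed rates. We prove that word counts then almost surely determine the distribution of unordered dependency trees, among $k$-valued grammars with proforms and no more categories. For fixed $k$ and a fixed bound on the number of slots per type, this distribution is learnable in polynomial time. The polynomial is in the vocabulary size, the expected phrase length, and the inverses of the error bounds, the least probability and the perturbation size. Neither proforms nor coordination can be dropped. Word order rules are not learned.

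## 1.1 Introduction

A dependency grammar describes which words govern which, and how the words are ordered. Keeping the two questions apart lets it express discontinuous (non-projective) dependencies. The Categorial Dependency Grammars (CDG) of Dikovsky (2004) do so with polarized valencies.

Extending Kanazawa (1998), Béchet et al. (2004) proved that $k$-valued CDGs without optional or iterative types are learnable from strings in Gold's model, and that either kind of type destroys this property. Their positive result concerns the string language. It does not say that the learner finds the right dependencies, and it bounds neither data nor time. Later learners accept iteration but need annotated dependency structures (Béchet et al., 2010).

Random examples make many more languages learnable, by enumeration (Angluin, 1988). Recovering the hidden trees is harder. Hsu et al. (2012) give moment methods for restricted projective models. Clark and Fijalkow (2020) give a consistent estimator for anchored context-free grammars of restricted ambiguity, and Clark (2021) gives one for a class of well-nested multiple context-free grammars. All three rely on word positions, and the last two results are asymptotic. Identification from counts alone is known for some acyclic models whose types are observed (Gao et al., 2026). In a grammar the types are hidden, and recursion is the rule.

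We show that the distribution of unordered dependency trees can be learned in polynomial time without looking at word order. The hypotheses mirror two traditional constituency tests: a phrase can be replaced by a proform, and it can be coordinated. The coordination rates are random, as in smoothed analysis (Spielman and Teng, 2004). The numbers of types per word and of slots per type are fixed, and the running time depends on the least probability and the expected phrase length. Otherwise the lexicon is arbitrary. Every word except the proforms may be ambiguous, different categories may have the same governors, and there is no rank condition.

The proof rests on a geometric fact. The generating function of word counts is constant along the lines given by linear relations between lexical entries. With random coordination, no other sparse direction comes close to having this property, so these relations can be detected in a sample. Proforms then serve as the extreme points of a cone, like the anchor words of Arora et al. (2012).

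## 1.2 Stochastic dependency grammars

### 1.2.1 Unordered types

Let $W$ be a vocabulary of $n$ words and $\mathbf C$ a finite set of categories containing the root category $S$.

**Definition 1** *A* slot *is an expression $D$, $D^?$, $D^*$ or $D^+$ with $D\in\mathbf C$. Each slot is either* plain *or* coordinable. *A* type *$(C;\Gamma)$ consists of a head category $C$ and a finite multiset $\Gamma$ of slots.*

A CDG type yields such a type. Its head loses its polarity, and each local argument or positive valency becomes a slot. Directions and anchor arguments, which only concern word order, are erased. Coordinable slots are an addition to CDG: they allow a bounded repetition whose law will be random.

**Example 2** *The discontinuous Latin phrase* magna cum laude *can be typed*
$$\#(\swarrow attr)\qquad[\#(\swarrow attr)\backslash circ/pobj]\qquad[(\nwarrow attr)\backslash pobj].$$
*The unordered types are $(attr;\emptyset)$, $(circ;pobj)$ and $(pobj;attr)$.*

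### 1.2.2 Grammar definition

Fix $k\ge1$ and put $J=k+4$.

**Definition 3** *A $k$-valued* grammar *consists of:*

1. *a lexicon giving each word between $1$ and $k$ types;*
2. *for each category $C$, positive probabilities, with sum $1$, on the* entries *(word, type) with head $C$;*
3. *a parameter $q\in(0,1)$ for each slot $D^?$, $D^*$ or $D^+$ of each entry;*
4. rates *$\xi_{Dj}\in[0,1/(2J)]$ for $D\in\mathbf C$ and $2\le j\le J$.*

A *$C$-phrase* is generated by independent choices. First an entry with head $C$ is drawn. Each of its slots opens a random number of *positions*. For $D$, $D^?$, $D^*$ and $D^+$ respectively, this number has the generating function
$$f(y)=y,\qquad 1-q+qy,\qquad \frac{1-q}{1-qy},\qquad\frac{(1-q)y}{1-qy}.\tag{1}$$
A position of a plain slot receives one $D$-phrase. A position of a coordinable slot receives $j\ge2$ of them with probability $\xi_{Dj}$, and one otherwise. This number has the generating function
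$$g_D(y)=y+\sum_{j=2}^J\xi_{Dj}(y^j-y).\tag{2}$$
The head words of all these phrases become dependents of the word drawn. Conjunctions are disregarded.

The grammar *terminates* if every phrase is almost surely finite. Its *tree law* is the distribution of an $S$-phrase, seen as an unordered tree labelled by words and categories.

A *sentence* lists the words of an $S$-phrase in any order. The order may be chosen by CDG rules, by scrambling, or by an adversary who sees the tree. The ordering mechanism may not reject trees.

### 1.2.3 Generating functions of word counts

Let $P_C(a,\nu)$ be the probability that a $C$-phrase has head word $a$, with $\nu_D$ dependents of each category $D$. Put
$$\Phi_{aC}(v)=\sum_\nu P_C(a,\nu)v^\nu,\qquad \Phi_a=(\Phi_{aC})_{C\in\mathbf C}.$$
These series and $S$ determine the tree law. The set $\mathrm{cat}(a)=\{C\mid\Phi_{aC}\neq0\}$ has at most $k$ elements. The word $a$ is *pure* if this set has one element.

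The *bag* $x\in\mathbb N^W$ of a phrase counts its words. Let $u_C(z)$ be the expectation of $z^x=\prod_a z_a^{x_a}$ for a $C$-phrase, where infinite phrases count as $0$. The function $F=u_S$ can be estimated from sentences.

Equation (3) below is classical (Good, 1960). What matters here is that it is linear in $z$.

**Lemma 4** *For $z\in[0,1)^W$, the vector $u(z)$ is the only solution in $[0,1]^{\mathbf C}$ of*
$$v=\sum_a z_a\Phi_a(v).\tag{3}$$
*Hence, if $\sum_a\delta_a\Phi_a(u(z))=0$, then $u(z+t\delta)=u(z)$ whenever $z+t\delta\in[0,1)^W$.*

**Proof:** Conditioning on the head word and its dependents shows that $u(z)$ is a solution. Let $v$ be any solution and iterate (3) $i$ times. Then $v_C$ is the expected product of the $z_a$ over the nodes of depth less than $i$ and of the $v_D$ over the nodes of depth $i$. This product tends to $z^x$ on finite trees and to $0$ on infinite ones, so $v=u(z)$. Under the last hypothesis, $u(z)$ also solves (3) at $z+t\delta$. ■

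For $z\in(0,1)^W$ and $\delta\in\mathbb R^W$, define
$$e(z,\delta)=\sum_a\delta_a\Phi_a(u(z)),\qquad s(z,\delta)=\tfrac{d}{dt}u(z+t\delta)\big|_{t=0},\qquad F_r(z,\delta)=\tfrac{d^r}{dt^r}F(z+t\delta)\big|_{t=0}.$$

**Lemma 5** *Suppose that $0<z_a\le1-1/B$ for all $a$. Then every partial derivative of order $r$ of $z^x$, and hence of $u_C$, lies in $[0,r!B^r]$. Moreover $\|e\|_\infty\le2B\|s\|_\infty$.*

**Proof:** The first claim follows from $\binom{j}{i}\theta^{j-i}(1-\theta)^i\le1$ with $\theta=1-1/B$. Differentiating (3) gives
$$e=(\mathrm{Id}-A)s,\qquad A=\sum_a z_a\,\frac{\partial\Phi_a}{\partial v}(u(z)).\tag{4}$$
Every phrase contains a word, so $u_D\le\theta$. Since $j\theta^{j-1}\le B$ for all $j$, the rows of the nonnegative matrix $A$ have sums at most $B$. ■

## 1.3 Learnability, proforms and random coordination

**Definition 6** *A* proform *of $C$ is a word whose only type is $(C;\emptyset)$. A grammar* has proforms *if every category has one. We write $\ell_C$ for a chosen proform and $p_C$ for the probability of its entry.*

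Words such as *him*, *there* and *yes* are the intended examples. In a grammar with proforms $|\mathbf C|\le n$, and $\Phi_{\ell_C}$ is $p_C$ times the unit vector of $C$.

**Definition 7** *A grammar* has random coordination *if:*

1. *for every $D\ne S$, an $S$-phrase contains a coordinable $D$-position with positive probability;*
2. *after the rest of the grammar has been fixed, the rates $\xi_{Dj}$ are drawn independently, with densities at most $1/\sigma$.*

For instance, each rate may be uniform on an arbitrarily placed interval of length $\sigma$ inside $[0,1/(2J)]$. The rates are drawn once, before any sentence.

**Definition 8** *A grammar is* $(p,\Lambda)$-bounded *if:*

1. *every entry has probability at least $p$, and every slot parameter lies in $[p,1-p]$;*
2. *for every $D\neq S$, an $S$-phrase contains a coordinable $D$-position with probability at least $p$;*
3. *for every $C$, the expected number of words of a $C$-phrase is at most $\Lambda$.*

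The learner receives sentences whose trees are independent. It sees no categories, dependencies or marks of coordination, and it is not told the proforms. It must approximate the tree law in total variation distance, up to a renaming of categories.

## 1.4 Indistinguishable grammars without proforms or coordination

**Theorem 9** *In each of the following classes, two grammars with equally many categories have the same law of bags, although their tree laws are at distance at least $1/3$:*

1. *rigid ($1$-valued) grammars with proforms;*
2. *$2$-valued grammars with random coordination, for every value of the rates.*

**Proof:** In each grammar below, the entries with head $S$ are equiprobable. For (1), take
$$\begin{aligned}G_1&=\{\mathit{yes}\mapsto(S;\emptyset),\ a\mapsto(S;E),\ b\mapsto(E;\emptyset)\},\\ G_2&=\{\mathit{yes}\mapsto(S;\emptyset),\ b\mapsto(S;D),\ a\mapsto(D;\emptyset)\},\end{aligned}$$
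with plain slots. For (2), add $a\mapsto(D;\emptyset)$ to $G_1$ and $b\mapsto(E;\emptyset)$ to $G_2$. Then add $c\mapsto(S;D,E)$, with coordinable slots, to both.

In each pair, the tree laws differ only on the bag $\{a,b\}$, which has probability at least $1/3$. There $a$ governs $b$ in one grammar and $b$ governs $a$ in the other. ■

If words are listed alphabetically, no learner can distinguish the two grammars of a pair.

## 1.5 Identifiability of the tree law from word counts

In this section $G$ is a $k$-valued grammar with proforms and random coordination. Probabilities in the statements refer to the rates. We prove an approximate converse of Lemma 4.

Let $\Omega_D(z)$ be the expectation of $z^x$ times the number of coordinable $D$-positions, for an $S$-phrase. Infinite phrases again count as $0$.

**Lemma 10** *Fix $z\in(0,1)^W$, $\delta\in\mathbb R^W$, $D\in\mathbf C$, $\zeta\in(0,1]$ and $\tau>0$. The event*
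$$\Omega_D\ge\zeta,\qquad u_D(1-u_D)\ge\zeta,\qquad|s_D|\ge\zeta,\qquad|F_r|\le\tau\quad(2\le r\le k+2)$$
*has probability at most $J\sigma^{-(k+3)}\zeta^{-J^2}(2\tau)^{k+1}$.*

**Proof:** Condition on the rates of the other categories. Write $g=g_D$ and $\xi=(\xi_{Dj})_j\in\mathbb R^{k+3}$.

1. **Reduction to one equation.** Cut a phrase at its topmost coordinable $D$-positions. Give each such position the weight $w$, and each remaining word $a$ the weight $z_a+t\delta_a$. Let $\varphi(t,w)$ and $\psi(t,w)$ be the expected product of weights for a $D$-phrase and an $S$-phrase respectively. These functions do not depend on $\xi$, and they are analytic for small $t$ and $|w|<1$. With $y(t)=u_D(z+t\delta)$,
$$w(t)=g(y(t)),\qquad y(t)=\varphi(t,w(t)),\qquad F(z+t\delta)=\psi(t,w(t)).\tag{5}$$
Put $y=y(0)\in(0,1)$ and $c_i=g^{(i)}(y)$. Then $w(0)=c_0$ and $y=\varphi(0,c_0)$. All partial derivatives below are taken at $(0,c_0)$.

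   The map $w\mapsto g(\varphi(0,w))$ is nondecreasing and convex. It fixes $c_0$ and is less than $1$ at $w=1$. Its slope at $c_0$ therefore lies in $[0,1)$, so
$$\Delta=1-c_1\varphi_w\in(0,1].$$

2. **First-order quantities.** From (5), $s_D=\varphi_t/\Delta$. To compute $\Omega_D$, mark one coordinable $D$-position and let $i$ be the number of such positions above it. This gives
$$\Omega_D=\sum_{i\ge0}\psi_w(c_1\varphi_w)^ic_0=c_0\psi_w/\Delta\le\psi_w/\Delta.$$
Thus $y$, $s_D$, $\Omega_D$ and $\psi_w/\Delta$ are functions of $(c_0,c_1)$ alone.

3. **Higher derivatives.** Differentiate (5) $r\ge2$ times at $0$:
$$w^{(r)}=c_rs_D^{\,r}+c_1y^{(r)}+\cdots,\qquad y^{(r)}=\varphi_ww^{(r)}+\cdots,\qquad F_r=\psi_ww^{(r)}+\cdots.$$
The omitted terms depend only on $c_0,\dots,c_{r-1}$ and on derivatives of $y$ and $w$ of order less than $r$. By induction,
$$F_r=(\psi_w/\Delta)\,s_D^{\,r}\,c_r+R_r(c_0,\dots,c_{r-1}),$$
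where the function $R_r$ does not depend on $\xi$.

   On the event, once $c_0,\dots,c_{r-1}$ are given, $c_r$ is therefore confined to an interval of length $2\tau/\zeta^{r+1}$. Also $c_0\in[0,1]$ and $c_1\in[0,J]$. By Fubini's theorem, the image of the event under $\xi\mapsto c=(c_0,\dots,c_{k+2})$ has volume at most $J(2\tau)^{k+1}\zeta^{-(k+1)(k+3)}$.

4. **Change of variables.** By (2),
$$c=(y,1,0,\dots,0)+V(y)\xi,$$
where $V(y)$ is the Wronskian matrix of the polynomials $y^j-y$, $2\le j\le J$. These equal $y(y-1)$ times monic polynomials of degrees $0,\dots,k+2$. Hence
$$|\det V(y)|=(y(1-y))^{k+3}\prod_{i\le k+2}i!.$$
Since $c_0$ determines $y$, the map $\xi\mapsto c$ is injective. It is smooth by the implicit function theorem, because $\Delta>0$.

   Writing $V_i$ for the rows of $V$, we have $dc_i=V_i\,d\xi+c_{i+1}\varphi_w\,dc_0$. In particular $\Delta\,dc_0=V_0\,d\xi$. Row operations show that the Jacobian determinant is $\det V/\Delta$. On the event, its absolute value is at least $\zeta^{k+3}$.

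The density of $\xi$ is at most $\sigma^{-(k+3)}$, and $(k+2)(k+3)\le J^2$. The bound follows. ■

**Definition 11** *A* $B$-test *is a vector $\delta=1_a-\sum_{b\in T}\lambda_b1_b$, where $a\notin T$, $|T|\le k$ and $\lambda_b\in[0,B]$. Here $1_a$ is the unit vector of $a$. A point $z$ is* $\zeta$-regular *if $\Omega_D(z)\ge\zeta$ and $u_D(z)(1-u_D(z))\ge\zeta$ for all $D\ne S$.*

A test has at most $k$ free coefficients, whereas Lemma 10 supplies $k+1$ factors $\tau$. This lets us control all tests at once.

**Lemma 12** *Let $z\in(0,1-1/B]^W$ and $\zeta,\gamma\in(0,1]$. There is a number $M$, polynomial in $n,B,1/\sigma,1/\zeta,1/\gamma$ for fixed $k$, such that for every $\tau>0$ the following event has probability at most $M\tau$: the point $z$ is $\zeta$-regular, and some $B$-test $\delta$ satisfies*
$$|F_r(z,\delta)|\le\tau\quad(1\le r\le k+2)\qquad\text{and}\qquad\|e(z,\delta)\|_\infty>\gamma.$$

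**Proof:** By taking $M\ge 8B/\gamma$, we may assume that $\tau<\gamma/(8B)$. By Lemma 5, $s$ and the $F_r$ are Lipschitz in the coefficients $\lambda$, with a constant $L\ge1$ that is polynomial in $B$ and independent of the rates.

Take a test as in the event and round its coefficients down to multiples of $\tau/L$. There are at most $n^{k+1}(2BL/\tau)^k$ rounded tests. The rounded test satisfies $|F_r|\le2\tau$. By Lemma 5 it also satisfies, for some $D$,
$$|s_D|\ge\gamma/(2B)-\tau\ge\gamma/(4B)>2\tau.$$
Since $F_1=s_S$, we have $D\ne S$.

Apply Lemma 10 with $2\tau$ and $\zeta'=\min(\zeta,\gamma/(4B))$. Summing over $D$ and the rounded tests bounds the probability by
$$n^{k+2}(2BL/\tau)^k\,J\sigma^{-(k+3)}\zeta'^{-J^2}(4\tau)^{k+1},$$
which has the form $M\tau$. ■

The next theorem needs no bound on the number of slots.

**Theorem 13** *Let $G$ be a $k$-valued grammar with proforms and random coordination. With probability $1$, if $G$ terminates then it has the following property. Every terminating $k$-valued grammar $G'$ over $W$ with proforms, arbitrary rates, at most as many categories as $G$, and the same law of bags has the same tree law as $G$, up to renaming categories.*

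**Proof:** Every $z\in(0,1)^W$ is $\zeta$-regular for some $\zeta>0$. Let $\tau\to0$ in Lemma 12, for all rational $z,B,\zeta,\gamma$. Almost surely, at every rational $z$, every test along which $F$ is locally constant satisfies $e=0$. Assume this, and mark the objects of $G'$ with primes.

Fix a rational $z$, and let $Y$ and $Y'$ be the kernels of $e(z,\cdot)$ and $e'(z,\cdot)$. The space $Y'$ is spanned by the tests that express each remaining word through the proforms $\ell'_C$ of its categories. By Lemma 4, $F=F'$ is constant along these tests. So $Y'\subseteq Y$. Since
$$\dim Y'=n-|\mathbf C'|\ge n-|\mathbf C|=\dim Y,$$
the kernels are equal. Hence there is an invertible matrix $\Theta(z)$ with
$$\Phi'_a(u'(z))=\Theta(z)\,\Phi_a(u(z))\qquad(a\in W).$$

Both families of vectors generate the nonnegative orthant as a cone. So $\Theta(z)$ is a permutation matrix times a positive diagonal matrix. The permutation sends $C$ to the category of $\ell_C$ in $G'$, so it does not depend on $z$. Rename categories to make it the identity. Then
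$$\Theta_{CC}(z)=\frac{\Phi'_{\ell_CC}(u'(z))}{p_C}=\frac{p'_C}{\Phi_{\ell'_CC}(u(z))}.$$
The first quotient is nondecreasing in $z$ and the second is nonincreasing. So $\Theta$ is constant.

Equation (3) now gives $u'=\Theta u$. Letting $z\to(1,\dots,1)$ gives $\Theta=\mathrm{Id}$. By continuity, $\Phi'_a$ and $\Phi_a$ agree on the image of $u$. By (4), the vectors $s(z,1_{\ell_C})$ are linearly independent, so this image has nonempty interior. Analyticity gives $\Phi'_a=\Phi_a$. Finally, $u_{S'}=F=u_S$ forces $S'=S$. ■

## 1.6 With proforms and random coordination, $k$-valued grammars with boundedly many slots are learnable in polynomial time

**Theorem 14** *Fix $k,d\ge1$. There is an algorithm which, given $W,p,\Lambda,\sigma$ and $\varepsilon,\eta\in(0,1)$, reads a number of sentences polynomial in*
$$n,\quad\Lambda,\quad1/p,\quad1/\sigma,\quad1/\varepsilon,\quad1/\eta,$$
*and runs in time polynomial in these quantities and the length of its input.*

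*Let $G$ be a $k$-valued grammar with proforms, random coordination and at most $d$ slots per type. With probability at least $1-\eta$ over the rates and the sampled trees, the following holds whatever the word order. If $G$ is $(p,\Lambda)$-bounded, then, up to renaming categories, the algorithm returns $\mathbf C$, $S$ and every set $\mathrm{cat}(a)$ exactly, together with a branching process whose tree law is within $\varepsilon$ of that of $G$.*

Below, "polynomial" refers to the listed quantities. We first show that the series $\Phi_{aC}$ can be recovered from their values at few points.

**Candidate series.** Let $\|H\|$ be the sum of the absolute values of the coefficients of a series $H$. This norm is submultiplicative. Let $\mathcal H$ be the family of series
$$H(v)=\sum_{i=1}^k\pi_i\prod_{j=1}^{d_i}f_{ij}\big(g_{ij}(v_{D_{ij}})\big),\qquad\pi_i\ge0,\quad\sum_i\pi_i\le1,\quad d_i\le d.$$
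Here $f_{ij}$ is as in (1) with $q\in[p,1-p]$, and $g_{ij}$ is as in (2) with rates in $[0,1/(2J)]$. Zero rates give a plain slot. The family contains every monomial $v_C$, and every $\Phi_{aC}$ when $G$ is $(p,\Lambda)$-bounded. We use three properties.

- **(H1)** Each $H\in\mathcal H$ is $(dJ/p)$-Lipschitz on $[0,1]^{\mathbf C}$ for the sup norm, since a slot has at most $J/p$ dependents on average.
- **(H2)** $H=P/Q$, where $P$ and $Q$ are polynomials of degree at most $kdJ$ in at most $kd$ variables. We take for $Q$ the product of the denominators $1-qg$. So $|Q|\le1$ on the unit cube and $\|1/Q\|\le p^{-kd}$.
- **(H3)** For $\varepsilon_0>0$, one can construct an $\varepsilon_0$-net of $\mathcal H$ for $\|\cdot\|$ of size polynomial in $n,1/p,1/\varepsilon_0$. Indeed, there are $O(n^{kd})$ choices of slots and boundedly many real parameters. Since $\|(1-qg)^{-1}\|\le1/p$, the series is Lipschitz in each parameter, with a constant polynomial in $1/p$.

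Put
$$\alpha=p/(8\Lambda),\qquad z^0=(1-\alpha,\dots,1-\alpha).$$
Let $Z_h$ be the set of points obtained from $z^0$ by changing at most $2kd$ coordinates to values on a grid of mesh at most $h$ covering $[1-2\alpha,1-\alpha]$.

**Lemma 15** *There are $h$ and $K\ge1$, with $1/h$ and $K$ polynomial in $\Lambda/p$, such that for every $(p,\Lambda)$-bounded grammar with proforms and all $H,H'\in\mathcal H$,*
$$\|H-H'\|\le K\max_{z\in Z_h}|H(u(z))-H'(u(z))|.$$

**Proof:** Let $I$ be a nonempty set of at most $2kd$ categories containing those on which $H$ and $H'$ depend. Consider the box of points $z$ whose coordinates $z_{\ell_C}$, $C\in I$, lie in $[1-2\alpha,1-\alpha]$, the others being as in $z^0$. Let $\bar v$ be the value of $u_I=(u_C)_{C\in I}$ at its centre.

We claim that the image of the box under $u_I$ contains the cube of centre $\bar v$ and radius $\rho=\alpha p/(4\Lambda)$. This cube lies in $[0,1]^I$, since $p/2\le\bar v_C\le1-\alpha$.

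For $C\in I$, weigh a $C$-phrase as follows. Replace each maximal proper subphrase of a category $D\in I$ by $v_D$, replace each remaining word by $1-\alpha$, and multiply. Let $\chi_C(v)$ be the expected weight, counting phrases headed by $\ell_C$ as $0$. This function is $\Lambda$-Lipschitz. For $z$ in the box, the proof of Lemma 4 shows that $u_I(z)$ is the only solution in $[0,1]^I$ of
$$v_C=p_Cz_{\ell_C}+\chi_C(v)\qquad(C\in I).$$
Given $v$ in the cube, solve these equations for the $z_{\ell_C}$. The result is within $(1+\Lambda)\rho/p\le\alpha/2$ of the centre of the box. This proves the claim.

By (H2), $R=(H-H')QQ'$ is a polynomial of degree at most $2kdJ$ in the variables of $I$. Expand it in the variables $(v_C-\bar v_C)/\rho$, each of norm at most $2/\rho$. Equivalence of norms in fixed dimension gives
$$\|R\|\le K_0\sup_{\text{cube}}|R|,\qquad K_0=c_{k,d}\,(2/\rho)^{2kdJ},$$
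for a constant $c_{k,d}\ge1$.

Let $\mu$ be the maximum in the statement. The map $u$ is $\Lambda$-Lipschitz, and $R$ is $2kdJ\|R\|$-Lipschitz on the unit cube. By the claim,
$$\sup_{\text{cube}}|R|\le\mu+2kdJ\Lambda h\|R\|.$$
With $h=1/(4kdJ\Lambda K_0)$ we get $\|R\|\le2K_0\mu$. Dividing by $QQ'$ proves the lemma with $K=2K_0p^{-2kd}$. ■

### A learning algorithm, and proof of Theorem 14

**Parameters.** With $K$ and $h$ from Lemma 15, set
$$\beta=p\left(\frac{p^3}{4}\right)^d,\qquad\varepsilon_0=\frac{\varepsilon p}{17KdJn\Lambda},\qquad\kappa=\min\left(\alpha,\frac{\varepsilon_0}{2\Lambda}\right),\qquad\gamma=\min\left(\frac{\alpha\beta^2}{7},\frac{\varepsilon_0}{2n}\right).$$
Let $z^1$ and $z^*$ have all coordinates equal to $1-2\alpha$ and $1-\kappa$ respectively. Set
$$Z=Z_h\cup\{z^0,z^1,z^*\},\qquad B=\max(1/\kappa,1/\beta),\qquad\zeta=p/(4B),\qquad\tau=\eta/(2M|Z|),$$
with $M$ from Lemma 12. All these numbers, their inverses and $|Z|$ are polynomially bounded. None depends on the rates.

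With probability at least $1-\eta/2$, the event of Lemma 12 occurs at no point of $Z$. Fix such rates, and suppose that $G$ is $(p,\Lambda)$-bounded.

**Bounds at the points of $Z$.** By Markov's inequality, for $D\ne S$, with probability at least $p/2$ an $S$-phrase has a coordinable $D$-position and at most $2\Lambda/p$ words. So, for $z\in Z$,
$$\Omega_D(z)\ge(p/2)(1-2\alpha)^{2\Lambda/p}\ge p/4.$$
Also $p/2\le u_D(z)\le1-1/B$ for every $D$. Thus every point of $Z$ is $\zeta$-regular.

A slot receives exactly one dependent with probability at least $p^2/2$. Hence
$$\beta\le\Phi_{aC}(u(z))\le1\qquad(C\in\mathrm{cat}(a),\ z\in Z).\tag{6}$$
If some type of $a$ with head $C$ has a slot, the nonconstant terms alone contribute at least $\beta$.

**Step 0: testing relations.** Consider the $B$-tests whose coefficients are multiples of $\min(\beta/2,\tau/(4L))$, with $L$ as in the proof of Lemma 12. For each such test, each $z\in Z$ and $1\le r\le k+2$, estimate $F_r(z,\delta)$ by the sample mean of
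$$\tfrac{d^r}{dt^r}(z+t\delta)^x\big|_{t=0}.$$
Estimate $F(z)$ by the sample mean of $z^x$.

There are polynomially many statistics, and they are polynomially bounded by Lemma 5. By Hoeffding's inequality, with probability at least $1-\eta/2$, a polynomial sample gives every $F_r$ within $\tau/4$ and every $F(z)$ within $\varepsilon_0$. Assume this.

*Accept* a test at $z$ if its $k+2$ estimates all have absolute value at most $\tau/2$. Lemmas 12 and 4 give respectively:

- **(Soundness)** An accepted test has $\|e(z,\delta)\|_\infty\le\gamma$.
- **(Completeness)** A $B$-test with $e(z,\delta)=0$ is accepted after its coefficients are rounded down to the grid.

**Step 1: categories.** Write $a\succeq b$ if $a=b$, or if $b\in T$ for some test $1_a-\sum_{b'\in T}\lambda_{b'}1_{b'}$ accepted at $z^0$ whose coefficients $\lambda_{b'}$ are all at least $\beta/2$.

If $a\succeq b$, then $\mathrm{cat}(b)\subseteq\mathrm{cat}(a)$. Otherwise, by (6), some coordinate of $e$ would be at most $-\beta^2/2<-\gamma$.

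Conversely, suppose that $b\neq a$ is pure and $\mathrm{cat}(b)\subseteq\mathrm{cat}(a)$. Let $T$ consist of $b$ and one proform for each other category of $a$. By (6), there is an exact relation with coefficients in $[\beta,1/\beta]$. By completeness, $a\succeq b$.

It follows that $a$ is pure if and only if $a\succeq b$ implies $b\succeq a$ for all $b$. The algorithm takes as categories the equivalence classes of pure words. It reads $\mathrm{cat}(a)$ from the pure words $b$ with $a\succeq b$.

**Step 2: proforms.** Fix a category $C$ and one of its pure words $b$. For each other pure word $a$ of $C$ and each $z\in\{z^0,z^1\}$, choose a test $1_a-\lambda_a(z)1_b$ accepted at $z$. Put $\lambda_b(z)=1$. The algorithm selects a word maximizing $\lambda_a(z^1)/\lambda_a(z^0)$.

By soundness and (6), $\lambda_a(z)$ approximates $\Phi_{aC}(u(z))/\Phi_{bC}(u(z))$ with relative error at most $\gamma/\beta$. Up to a factor independent of $a$ and a relative error at most $3\gamma/\beta$, the maximized quantity is therefore
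$$\Phi_{aC}(u(z^1))\big/\Phi_{aC}(u(z^0)).$$
This ratio is $1$ for a proform. Since $z^1\le(1-\alpha)z^0$ and every phrase contains a word, $u(z^1)\le(1-\alpha)u(z^0)$. By the remark after (6), the ratio is at most $1-\alpha\beta$ for every other pure word. As $6\gamma/\beta<\alpha\beta$, the selected word is a proform. Call it $\ell_C$.

**Step 3: values of the hidden functions.** For each remaining word $a$ and each $z\in Z$, choose an accepted test
$$1_a-\sum_{C\in\mathrm{cat}(a)}\lambda_{aC}(z)1_{\ell_C}.$$
One exists by completeness. Put $\lambda_{\ell_CC}=1$, and $\lambda_{aC}=0$ for $C\notin\mathrm{cat}(a)$. Let $U_C(z)=\sum_az_a\lambda_{aC}(z)$. Soundness and (3) give
$$|p_C\lambda_{aC}(z)-\Phi_{aC}(u(z))|\le\gamma,\qquad|p_CU_C(z)-u_C(z)|\le n\gamma.$$
Since $1-\Lambda\kappa\le u_C(z^*)\le1$, we have $|p_CU_C(z^*)-1|\le\varepsilon_0$. This eliminates the unknown factor $p_C$. The numbers
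$$\hat u_C(z)=\min\left(1,\frac{U_C(z)}{U_C(z^*)}\right),\qquad\hat\Phi_{aC}(z)=\frac{\lambda_{aC}(z)}{U_C(z^*)}$$
are within $4\varepsilon_0$ of $u_C(z)$ and $\Phi_{aC}(u(z))$ respectively.

**Step 4: lexical entries.** For each $a$ and $C\in\mathrm{cat}(a)$, choose $H_{aC}$ in the net of (H3) minimizing
$$\max_{z\in Z}|H_{aC}(\hat u(z))-\hat\Phi_{aC}(z)|.$$
Put $H_{aC}=0$ for the other $C$. By (H1), a net point within $\varepsilon_0$ of $\Phi_{aC}$ achieves at most $(5+4dJ/p)\varepsilon_0$. Hence, on $Z$,
$$|H_{aC}(u(z))-\Phi_{aC}(u(z))|\le(9+8dJ/p)\varepsilon_0\le17dJ\varepsilon_0/p.$$
Lemma 15 gives
$$\|H_{aC}-\Phi_{aC}\|\le\varepsilon/(n\Lambda).\tag{7}$$

**Step 5: the root.** Choose the category $C$ for which $\hat u_C$ is uniformly closest on $Z$ to the estimate of $F$. The category $S$ achieves at most $5\varepsilon_0$, so $|u_C-u_S|\le10\varepsilon_0$ on $Z$. Lemma 15 gives $\|v_C-v_S\|\le10K\varepsilon_0<2$. Distinct monomials are at distance $2$, so $C=S$.

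**Output.** For each $C$, normalize the coefficients of the series $(H_{aC})_{a\in W}$ to a probability distribution on pairs $(a,\nu)$. By (7), it is within $\varepsilon/\Lambda$ of $P_C$ in total variation. Return the branching process defined by these distributions and $S$.

Couple this process with $G$ node by node. Until they first disagree, each node causes a disagreement with probability at most $\varepsilon/\Lambda$. An $S$-phrase of $G$ has at most $\Lambda$ nodes on average. So the two trees differ with probability at most $\varepsilon$.

Every step searches a set of polynomial size, and the sample is used only through its bags. ■

## 1.7 Conclusion and perspectives

The table summarizes what word counts reveal about the trees of terminating $k$-valued grammars.

| Proforms | Random coordination | Slots per type | Tree law |
|---|---|---|---|
| yes | no | at most $1$ | not determined (Theorem 9) |
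| no | yes | at most $2$ | not determined for $k\ge2$ (Theorem 9) |
| yes | yes | unbounded | almost surely determined among $k$-valued grammars with proforms and no more categories (Theorem 13) |
| yes | yes | at most $d$ | learnable in polynomial time for fixed $k,d$ and $(p,\Lambda)$-bounded grammars (Theorem 14) |

Under these hypotheses, discontinuity adds nothing to the cost of learning which words govern which. Optional and iterative types, which give the limit points of Béchet et al. (2004), are treated like all other types.

The degree of the polynomial grows with $k$ and $d$, and the algorithm is not meant to be practical as it stands. We have not shown that the rates need to be random rather than merely positive. Finally, the learner recovers the law of unordered trees, but not the directions, polarities and anchors of a CDG. Those cannot be recovered when the order is arbitrary. Learning them efficiently, when the order does come from a CDG and the unordered types are already known, is the natural next problem.
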